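# A Reflection Proof of Convergence for Iterative Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

Barik, Lai, and Yan allocate tokens for video retrieval-augmented generation by iterative water-filling, and show that its objective gap after $\ell$ iterations is at most $4\eta\sigma_{\max}D^2/(\ell+2)$. The usual proofs of this Frank–Wolfe bound derive a recursion for the gap and then solve it. We prove the same bound, with the same constant, without that recursion. Reflect each iterate through the water-filling solution computed from it. The algorithm then simply takes the unweighted mean of its starting point and these reflections, and the bound follows by expanding one square whose cross terms have a non-positive sum. The proof is self-contained and does not use strong duality. It also yields an explicit error term when the inner bisection stops at a positive tolerance.

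## 1. Introduction

A vision-language model can read only a small part of a long video, so a retrieval system must decide how many tokens to spend on each frame and subtitle. The Lembas system of Barik, Lai, and Yan [1] makes this decision by maximizing a concave quadratic function of the token values under a shared budget. Its solver alternates a water-filling pass with an averaging step of size $\gamma_k=2/(k+1)$. The main theorem of [1], its Proposition 1, bounds the objective gap $h_\ell$ of this solver after $\ell$ iterations.

The solver is an instance of the Frank–Wolfe method [2], and the shortest proofs we know have two stages. The first establishes

$$
h_k\le(1-\gamma_k)h_{k-1}+\gamma_k^2M,\qquad M=\eta\,\sigma_{\max}D^2. \tag{1}
$$

The second solves this recursion, either by induction on a rate supplied in advance or by summation against suitable weights.

We observe that *a step of size $2/(k+1)$ toward a point is a step of size $1/(k+1)$ toward a point twice as far away*. Steps of size $1/(k+1)$ compute an ordinary mean, and a quadratic function of a mean can be expanded directly.

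**Cross terms.** Optimality of a water-filling pass implies that the farther point pairs non-positively with the mean of its predecessors. The cross terms can therefore be discarded.

**Diagonal terms.** The farther point lies within distance $2D$ of the current iterate, so each iteration contributes at most $4M$ to the diagonal.

Together these facts give $(\ell+1)^2h_\ell\le4\ell M$, which implies the theorem. This note provides:

- a proof of Proposition 1 of [1] at full strength that neither derives nor solves (1) (Sec. 3.3, proved in Appendices A.1 and A.2);
- an extension to bisection with a positive tolerance, which the proof in [1] does not treat (Sec. 3.4, proved in Appendix A.3).

## 2. Related Work

**Analyses of the Frank–Wolfe method.** Prescribed step sizes go back to Dunn and Harshbarger [3]. The standard proof solves (1) by induction [4, 5], and [1] follows it. Other analyses use weighted sums [6, 7] or weighted regret in a zero-sum game [8]. Peña [9] obtains a recursion from an exact gap identity. Richtárik and Tovmasyan [10] recently derived (1) from a comparison with a contracted feasible set, and again solve it by induction. These arguments cover general smooth objectives. We use the fact that the objective of [1] is quadratic to bypass the recursion.

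**Expanding the square of a sum.** Our closest antecedent is the classical device of bounding a squared sum by discarding non-positive cross terms. It underlies Blackwell's approachability theorem [11] and Novikoff's perceptron bound [12], and we borrow it from there. Bach, Lacoste-Julien, and Obozinski [13] identify the related herding algorithm with Frank–Wolfe for the squared distance to a feasible target, with uniformly averaged oracle outputs. For general objectives, the standard analysis of uniform averaging loses a logarithm [6, Sec. 3.2]. Our addition is the reflection, which makes the classical device apply to the step size $2/(k+1)$ and to every concave quadratic. We are not aware of an earlier proof along these lines.

**Resource allocation by prices.** The optimality of water-filling is classical, and [1] derives it from strong duality. Only the elementary sufficiency direction is needed, and for this we use Everett's multiplier argument [14].

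## 3. Method

### 3.1. Problem Formulation

We recall the setting of [1]. Each item $i$, a frame or a subtitle, receives a real token count $b_i\in[0,b_i^{\max}]$ and has token value $v_i(b_i)=b_i/(b_i+\tau_i)$, where $\tau_i>0$. Under budget $B$, the feasible token values form the compact set

$$
\mathcal Z=\Big\{\mathbf v(\mathbf b):\ 0\le b_i\le b_i^{\max},\ \sum_i b_i\le B\Big\},
$$

whose Euclidean diameter is $D$. The objective is

$$
J(\mathbf z)=\bar{\mathbf r}^\top\mathbf z-\eta\,\mathbf z^\top\mathbf S\mathbf z,\qquad \eta\ge0,
$$

where $\bar{\mathbf r}$ lists the relevances. The matrix $\mathbf S$ is block-diagonal. Its blocks are the Gram matrix of the unit frame embeddings and $\beta>0$ times that of the unit subtitle embeddings. Thus $\mathbf S$ is symmetric positive semidefinite, and we write $\sigma_{\max}$ for its largest eigenvalue. Let $\mathbf z^{\rm opt}$ maximize $J$ over $\mathcal Z$, with value $J^\star$.

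**Iterative water-filling.** Start from $\mathbf z_0=\mathbf 0$. Iteration $k\ge1$ computes the discounted relevance $\tilde{\mathbf r}=\bar{\mathbf r}-2\eta\mathbf S\mathbf z_{k-1}$. At a price $\lambda>0$, item $i$ is assigned

$$
b_i(\lambda)=\Big[\sqrt{\tilde r_i^+\tau_i/\lambda}-\tau_i\Big]_0^{b_i^{\max}}
$$

tokens, where $\tilde r_i^+=\max(0,\tilde r_i)$ and the brackets denote clipping.

An *exact pass* gives full counts to the items with $\tilde r_i>0$, and nothing to the rest, if this fits in the budget. Otherwise it uses a price with $\sum_i b_i(\lambda)=B$, which exists by continuity. Writing $\mathbf s_k\in\mathcal Z$ for the resulting token values, the algorithm updates

$$
\mathbf z_k=\frac{k-1}{k+1}\,\mathbf z_{k-1}+\frac{2}{k+1}\,\mathbf s_k. \tag{2}
$$

As in the proof in [1], passes are exact unless we say otherwise.

### 3.2. Constructing the Expansion

**Reflected points.** Put $\mathbf p_0=\mathbf z_0$ and $\mathbf p_k=2\mathbf s_k-\mathbf z_{k-1}$ for $k\ge1$. Then (2) reads $(k+1)\mathbf z_k=k\mathbf z_{k-1}+\mathbf p_k$, so

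$$
\mathbf z_k=\frac{\mathbf p_0+\dots+\mathbf p_k}{k+1}. \tag{3}
$$

The points $\mathbf p_k$ appear only in the analysis and need not be feasible.

**The gap as a square.** For arbitrary vectors $\mathbf x,\mathbf y$, define

$$
G(\mathbf x,\mathbf y)=J^\star-\tfrac12\bar{\mathbf r}^\top(\mathbf x+\mathbf y)+\eta\,\mathbf x^\top\mathbf S\mathbf y .
$$

This pairing is symmetric and affine in each argument, and $G(\mathbf x,\mathbf x)=J^\star-J(\mathbf x)$. It obeys the law of cosines, because the constant and linear terms cancel:

$$
G(\mathbf x,\mathbf x)+G(\mathbf y,\mathbf y)-2G(\mathbf x,\mathbf y)=\eta\,(\mathbf x-\mathbf y)^\top\mathbf S(\mathbf x-\mathbf y)\ \ge 0. \tag{4}
$$

### 3.3. Convergence without a Gap Recursion

By (3), the gap at $\mathbf z_\ell$ is the average entry of the $(\ell+1)\times(\ell+1)$ table with entries $G(\mathbf p_j,\mathbf p_k)$. One use of (4) shows that, in each row, the entries left of the diagonal have a non-positive sum. A second use bounds the trace by $4\ell M$. This gives the theorem of [1].

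**Proposition 1** (Barik, Lai, and Yan). *For every $\ell\ge1$,*

$$
J^\star-J(\mathbf z_\ell)\le\frac{4\,\eta\,\sigma_{\max}D^2}{\ell+2}.
$$

The complete proof is in Appendices A.1 and A.2.

### 3.4. Extending to Finite Bisection

In practice, Algorithm 1 of [1] finds the price by bisection. It returns the zero allocation if no $\tilde r_i$ is positive. Otherwise it starts from $[\lambda_{\rm lo},\lambda_{\rm hi}]=[0,\max_i\tilde r_i/\tau_i]$. The midpoint replaces $\lambda_{\rm lo}$ if its allocation exceeds the budget, and replaces $\lambda_{\rm hi}$ if not. Once $\lambda_{\rm hi}-\lambda_{\rm lo}\le\epsilon$, the pass returns $\mathbf b(\lambda_{\rm hi})$. The same expansion covers this version.

**Proposition 2.** *With bisection tolerance $\epsilon>0$, for every $\ell\ge1$,*

$$
J^\star-J(\mathbf z_\ell)\le\frac{4\,\eta\,\sigma_{\max}D^2}{\ell+2}+\frac98\,\epsilon\Big(B+\sum_i\tau_i\Big).
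$$

Appendix A.3 proves this and shows that some error term is necessary.

## 4. Comparison with Earlier Proofs

| Proof | Shown for each iteration | How the rate is obtained |
|---|---|---|
| Induction [1, 4, 5, 10] | Recursion (1) | Supply the rate, then verify a base case and an inductive step |
| Weighted sums [6, 7] | A primal–dual form of (1) | Choose weights, sum, and estimate the accumulated error |
| Zero-sum game [8] | Regret estimates | Convert weighted regret to a gap through the Fenchel conjugate |
| **Reflection** | Two bounds independent of $k$ | Expand one square |

*Table 1. Routes to the convergence rate.*

**The second stage of the usual proof disappears.** Our two estimates, (6) and (7) below, take one line each. They use the same facts about $\mathbf S$ as the usual concavity and smoothness inequalities. However, they contain no step size and do not compare the gaps of different iterates. Nothing remains to be solved, so there is no rate to guess and no sequence of weights to choose.

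**The constants have a direct meaning.** The 2 in the step size is the reflection. The 4 in the bound is the square of the doubled distance. The rate is the ratio of $\ell$ diagonal contributions to $(\ell+1)^2$ table entries.

**The gain is in the argument.** The earlier proofs are already short, and they apply to smooth concave objectives that ours does not cover. Ours covers every instance of the theorem in [1]. We claim no better constant, since the intermediate bound $4\ell M/(\ell+1)^2$ also occurs inside the induction of [1].

## 5. Conclusion

Iterative water-filling computes an unweighted mean of reflected points. Its convergence guarantee therefore follows from the law of cosines and a single expansion, in the manner of the perceptron bound. The same expansion accounts for the tolerance of the inner bisection.

## LLM Usage Statement

This note, including its proofs, was produced by an AI model (Claude). The proofs have not been machine-checked, and no experiments were run.

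## Appendix A. Derivations and Proofs

### A.1. Optimality of Water-Filling

**Lemma 1** (One pass). *An exact pass maximizes $\tilde{\mathbf r}^\top\mathbf y$ over $\mathbf y\in\mathcal Z$.*

*Proof.* If the items with $\tilde r_i>0$ fit at full count, the pass maximizes each term $\tilde r_iy_i$ separately.

For any $\lambda>0$ and $b\ge0$, the function $\tilde r_iv_i(b)-\lambda b$ has derivative $\tilde r_i\tau_i/(b+\tau_i)^2-\lambda$, which has the sign of $\sqrt{\tilde r_i^+\tau_i/\lambda}-\tau_i-b$. Hence $b_i(\lambda)$ maximizes this function on $[0,b_i^{\max}]$. Summing over the items and using the budget gives

$$
\tilde{\mathbf r}^\top\mathbf y\le\tilde{\mathbf r}^\top\mathbf v(\mathbf b(\lambda))+\lambda\Big(B-\sum_ib_i(\lambda)\Big)\qquad\text{for all }\mathbf y\in\mathcal Z. \tag{5}
$$

When the full counts do not fit, the pass uses a price at which the last term vanishes. ∎

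### A.2. Convergence of Iterative Water-Filling

**Feasibility.** The set $\mathcal Z$ is the part of the box $\prod_i[0,v_i(b_i^{\max})]$ on which the convex function $\sum_i\tau_iz_i/(1-z_i)$ is at most $B$. It is therefore convex. It contains $\mathbf 0$ and every $\mathbf s_k$, so by (2) it contains every $\mathbf z_k$. In particular, $G(\mathbf z_k,\mathbf z_k)\ge0$.

*Proof of Proposition 1.* Let $M=\eta\sigma_{\max}D^2$. Fix $k\ge1$ and abbreviate $\mathbf z=\mathbf z_{k-1}$, $\mathbf s=\mathbf s_k$, and $\mathbf p=\mathbf p_k=2\mathbf s-\mathbf z$.

*Cross terms.* As a function of $\mathbf y$, the pairing $G(\mathbf z,\mathbf y)$ is a constant minus $\frac12\tilde{\mathbf r}^\top\mathbf y$. By Lemma 1, $\mathbf s$ minimizes it over $\mathcal Z$. Hence

$$
G(\mathbf z,\mathbf p)=2G(\mathbf z,\mathbf s)-G(\mathbf z,\mathbf z)\le2G(\mathbf z,\mathbf z^{\rm opt})-G(\mathbf z,\mathbf z)\overset{(4)}{\le}G(\mathbf z^{\rm opt},\mathbf z^{\rm opt})=0. \tag{6}
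$$

*Diagonal terms.* Since $\|\mathbf p-\mathbf z\|=2\|\mathbf s-\mathbf z\|\le2D$, (4) and (6) give

$$
G(\mathbf p,\mathbf p)+G(\mathbf z,\mathbf z)\le4M. \tag{7}
$$

*Expansion.* By (3), applied first to $\mathbf z_\ell$ and then to each $\mathbf z_{k-1}$,

$$
(\ell+1)^2\,G(\mathbf z_\ell,\mathbf z_\ell)=\sum_{j,k=0}^{\ell}G(\mathbf p_j,\mathbf p_k)=\sum_{k=0}^{\ell}G(\mathbf p_k,\mathbf p_k)+2\sum_{k=1}^{\ell}k\,G(\mathbf z_{k-1},\mathbf p_k). \tag{8}
$$

The last sum is non-positive by (6). Adding (7) over $k=1,\dots,\ell$ bounds the diagonal sum by $4\ell M$, because $\mathbf p_0=\mathbf z_0$ and the remaining terms $G(\mathbf z_k,\mathbf z_k)$ are non-negative. Thus

$$
J^\star-J(\mathbf z_\ell)\le\frac{4\ell M}{(\ell+1)^2}\le\frac{4M}{\ell+2}.\qquad∎
$$

### A.3. The Effect of Finite Bisection

This subsection is not needed for Proposition 1. Put $T=B+\sum_i\tau_i$ and $\delta=\epsilon T$.

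**Lemma 2** (One inexact pass). *A pass with tolerance $\epsilon$ returns token values $\mathbf s\in\mathcal Z$ with $\tilde{\mathbf r}^\top\mathbf y\le\tilde{\mathbf r}^\top\mathbf s+\delta$ for all $\mathbf y\in\mathcal Z$.*

*Proof.* If no $\tilde r_i$ is positive, the zero allocation is optimal. Otherwise $\mathbf b(\lambda_{\rm hi})$ is initially zero and stays within the budget, while either $\lambda_{\rm lo}=0$ or $\mathbf b(\lambda_{\rm lo})$ exceeds the budget.

Let $\Phi(\lambda)=\sum_i\lambda\,(b_i(\lambda)+\tau_i)$. Its $i$th summand is the median of $\lambda\tau_i$, $\sqrt{\lambda\tilde r_i^+\tau_i}$, and $\lambda(\tau_i+b_i^{\max})$, so $\Phi$ is non-negative and non-decreasing. In both cases for $\lambda_{\rm lo}$, it follows that $\Phi(\lambda_{\rm hi})\ge\lambda_{\rm lo}T$. At the final price $\lambda_{\rm hi}$, the last term of (5) therefore equals

$$
\lambda_{\rm hi}T-\Phi(\lambda_{\rm hi})\le(\lambda_{\rm hi}-\lambda_{\rm lo})\,T\le\delta.\qquad∎
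$$

*Proof of Proposition 2.* Repeat Appendix A.2 with Lemma 2 in place of Lemma 1. The bound in (6) becomes $\delta$, and the bound in (7) becomes $4M+2\delta$. The right side of (8) is then at most

$$
\ell(4M+2\delta)+\ell(\ell+1)\delta=4\ell M+\ell(\ell+3)\delta .
$$

Divide by $(\ell+1)^2$ and use $9(\ell+1)^2-8\ell(\ell+3)=(\ell-3)^2\ge0$. ∎

The error term cannot be dropped. Take one item with $\bar r=\tau=1$, $B=2$, $b^{\max}=3$, and $\eta=0$, so that the bound of Proposition 1 is zero. The exact price is $1/9$, but bisection from $[0,1]$ visits only dyadic rationals. For every $\epsilon>0$, each pass therefore returns fewer than 2 tokens, and the gap stays positive. Proposition 1 must thus be read with exact passes, as its proof in [1] assumes.
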